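# Regret Based Dynamics: Slow Convergence on Parallel Roads

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Marden, Arslan and Shamma proved that regret based dynamics with fading memory and inertia converge almost surely to a pure Nash equilibrium in weakly acyclic games without ties. Their large-scale example has $n$ drivers on parallel roads with affine costs. We show that no polynomial rate can be added to their theorem, even in this example. Take any fixed network of at least two parallel roads with positive slopes, either of their two choice rules, and constant inertia. With high probability, settling takes at least $n^{\Omega(\log n/\rho)}$ days, where $1-\rho$ is the discount factor. This holds for every fixed $\rho\in(0,1)$, and also for $\rho=n^{-s}$ with $0<s<1/3$. We then fix any common rule in their class, any constant inertia and any $\rho\in(0,1)$, and construct a two-road game with bounded, nonaffine costs whose settling time is $e^{\Theta(n)}$. For exponentially long, the average cost in this game exceeds that of every no-regret point by any prescribed factor.

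**Keywords:** Game theory; Regret matching; Congestion games; Convergence time; Lower bounds

## 1. INTRODUCTION

Regret based learning asks little of a player, who stores one number for each action. Regret matching [6] uses these numbers to drive the empirical distribution of play to the set of no-regret points, or coarse correlated equilibria. Marden, Arslan and Shamma [8] observed that such points can be inefficient, and they added fading memory and inertia. A whole class of the resulting dynamics converges almost surely to a pure Nash equilibrium in weakly acyclic games without ties. They illustrated the use of these dynamics in large systems with 100 drivers on five parallel roads.

The proof in [8] waits for a sequence of long periods in which nobody moves, so the time bound that it yields is enormous. One might hope that this is a weakness of the proof alone, since parallel roads are easy for other distributed protocols. On $m$ identical roads, the concurrent protocol of Berenbrink et al. [3] reaches an exact equilibrium in expected time $O(\log\log n+m^4)$; see also [5].

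Several negative results are known for related algorithms. Anagnostides et al. [2] showed that undiscounted regret matching can take time exponential in the number of actions, and [1, 10] give lower bounds for follow the regularized leader and fictitious play. These results use specially constructed potential games and algorithms that do not forget. In fact, discounting improves the bound in [2] for an alternating, truncated form of regret matching. Lin et al. [7] gave potential games in which undiscounted regret matching does not converge.

In nonatomic routing games, multiplicative weights can be unstable and inefficient when demand is large [4, 11]. Inertia can destroy the no-regret property against an adversary [12]. Closest in spirit is the work of Marsili et al. [9] on a minority game with discounted scores. Using replica calculations and simulations, they found that short memory can keep players from equilibrium, and they stressed the role of a player's small effect on his own payoff. We know of no earlier lower bound on the convergence time of the dynamics of [8].

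We prove two such bounds. The first needs no specially constructed game. On *every* parallel network with affine, strictly increasing costs, both rules proposed in [8] need $n^{\Omega(\log n/\rho)}$ days to settle, provided that the revision probabilities and the discount rate $\rho$ are bounded away from 1 and do not vanish too quickly with $n$. Within this range, longer memory makes the bound larger. The cause is not overshooting: the proof would apply even if the expected loads were exactly at equilibrium every day.

The second bound covers every rule in the class of [8] when all drivers use it with fixed parameters. A two-road game, chosen according to the rule and the parameters, has settling time $e^{\Theta(n)}$. In the meantime the drivers pay an arbitrarily large multiple of the cost of the worst no-regret point.

Section 2 describes the model. Section 3 states the bound for affine networks, and Section 4 gives the two-road example. Section 5 concludes. All proofs are in the Appendix.

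**Notation**

- $I\{\cdot\}$ is the indicator function, and logarithms are natural.
- $x^r$ is the $r$th entry of a vector $x$.
- $c$ and $C$ denote positive constants independent of $n$. Their values may change from line to line.

## 2. SETUP

### 2.1 Parallel Road Games

There are $n$ drivers and $m\ge2$ roads. On day $k$, driver $i$ uses road $y_i(k)$. The load of road $r$ is $X_r(k)=|\{i:y_i(k)=r\}|$, and each of its users pays $c_r(X_r(k))$. Utility is the negative of cost. This is a congestion game, so it is weakly acyclic.

### 2.2 Fading Memory and Inertia

Fix $\rho\in(0,1)$ and put $\lambda=1-\rho$. Regrets start at $R_i^r(1)=0$ and satisfy

$$R_i^r(k+1)=\lambda R_i^r(k)+\rho\Big[c_{y_i}(X_{y_i})-c_r\big(X_r+I\{r\ne y_i\}\big)\Big],$$

where the bracket is evaluated on day $k$. The profile $y(1)$ is arbitrary.

On each day $k\ge2$ the drivers act independently, given the past. Driver $i$ *revises* with probability $\alpha_i(k)$, and otherwise keeps his road. We assume

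$$0<\alpha\le\alpha_i(k)\le\bar\alpha<1,\qquad\text{and put }\beta=1-\bar\alpha .$$

A revising driver draws a road from the distribution $RB_i(R_i(k))$. If $x$ has a positive entry, $RB_i(x)$ is supported exactly on the positive entries of $x$. Otherwise it is uniform.

The class defined in [8] consists of the rules of this kind that are continuous wherever $x$ has a positive entry. Two specific rules are proposed there. *Regret matching* weights a road of positive regret by $x^r$. The *exponential rule* weights it by $e^{x^r/\tau}$, for a fixed $\tau>0$.

### 2.3 Settling Time

The *settling time* $T$ is the first day $k$ such that $y(k)$ is a pure Nash equilibrium and $y(l)=y(k)$ for all $l\ge k$. The conclusion of Theorem 4.1 of [8] is that $T<\infty$ almost surely.

## 3. A LOWER BOUND FOR EVERY AFFINE NETWORK

Let $c_r(x)=a_rx+b_r$ with $a_r>0$ and $b_r\ge0$. Define

$$a=\Big(\sum_r 1/a_r\Big)^{-1},\qquad w_r=a/a_r,\qquad w=\min_r w_r,\qquad h=\max_r(a_r+b_r).$$

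The numbers $w_r$ sum to one. They are the equilibrium shares of the roads as $n\to\infty$. Call day $k$ *balanced* if $X_r(k)\ge w_rn/2$ for all $r$.

We require that a revising driver neither shuns his best road nor discriminates arbitrarily sharply between large, nearly equal regrets.

**ASSUMPTION 3.1.** *There is $\gamma\in(0,1/m]$, independent of $i$ and $n$, such that*

1. *$RB_i^r(x)\ge\gamma$ whenever $x^r=\max_s x^s$;*
2. *$RB_i^r(x)\ge\gamma$ for all $r$ whenever $\min_sx^s\ge h$ and $\max_sx^s-\min_sx^s\le4h$.*

Regret matching satisfies this with $\gamma=1/(5m)$, and the exponential rule with $\gamma=e^{-4h/\tau}/m$.

**THEOREM 3.1.** *Fix an affine network as above, $\gamma>0$, $\bar\alpha<1$ and $\bar\rho<1$. There are $c,C>0$ with the following property. Suppose that Assumption 3.1 holds, that $\rho\le\bar\rho$, and that $Q:=\alpha^4\rho^3n\ge C$. Put*

$$K=\Big\lceil\exp\big(c\,(\log Q)^2/\rho\big)\Big\rceil .$$

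*Then, from any initial profile and with probability at least $1-CQ^{-1/4}$, every balanced day $k<K$ is followed by a day on which at least $c\alpha^2\rho n$ drivers change roads. On this event, $T\ge K$.*

For fixed $\alpha$ and $\rho$, the theorem gives $T\ge n^{\Omega(\log n)}$ with high probability. The delay is not due to a few stragglers. Throughout this period, either some road has less than half of its share or a constant fraction of all drivers is about to move.

The parameters may also depend on $n$. For fixed $\alpha$ and $\rho=n^{-s}$ with $0<s<1/3$, the bound is $\exp(\Omega(n^s\log^2n))$. More generally, with $\gamma$, $\bar\alpha$ and $\bar\rho$ fixed, polynomial settling time requires $\alpha^4\rho^3\le n^{-1+o(1)}$.

The idea of the proof is as follows. While many drivers randomize, the loads fluctuate by order at least $\sqrt n$, which creates large regrets. For the drivers to stop randomizing, regrets must fall to the size of one driver's own effect on a road. Costs increase with load, so fluctuations hurt the average driver, and average regret cannot fall much faster than discounting alone would reduce it. The descent therefore takes order $\log n/\rho$ consecutive days. On each of these days the drivers are still randomizing, yet the loads must land in a window much narrower than $\sqrt n$.

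The simulation in [8] uses regret matching with $m=5$, $\alpha=0.85$ and $\rho=0.1$. The theorem applies to this configuration as the number of drivers grows. It says nothing at $n=100$.

## 4. EXPONENTIAL TIME AND HIGH COST ON TWO ROADS

We now take $m=2$ and replace Assumption 3.1 by the following condition.

**ASSUMPTION 4.1.** *For all $0<u\le v$ there is $f(u,v)\in(0,1]$, independent of $i$ and $n$, such that $RB_i^r(x)\ge f(u,v)$ whenever $x^r\ge u$ and $\|x\|_\infty\le v$.*

By compactness, this holds whenever the drivers use rules from a fixed finite subset of the class of [8]. It also holds for the exponential rule.

Given $\kappa,\delta\in(0,1)$ and $P>0$, let $L=\lfloor\kappa n\rfloor$ and

$$c_1(x)=\begin{cases}0,&x<L,\\ 1-\delta,&x=L,\\ 1+P,&x>L,\end{cases}\qquad\qquad c_2(x)=1.\tag{1}$$

Road 1 is a shortcut with capacity $L$. A *jam* is a day on which its load exceeds $L$.

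The game has no ties, and its pure equilibria are the profiles with $X_1=L$. Every better reply moves $X_1$ toward $L$, so every better reply path has at most $n$ steps. At every no-regret point each driver has expected cost at most 1, because road 2 is always available.

**THEOREM 4.1.** *Fix $\rho\in(0,1)$, $0<\alpha\le\bar\alpha<1$, rules satisfying Assumption 4.1, and any $\Gamma>0$. There are constants $\kappa,\delta,P,N,c,C$ such that the following hold in game (1), for all large $n$ and every initial profile.*

1. *With probability at least $1-Cn^{-1/2}$, every block of $N$ consecutive days in $[2,e^{cn}]$ contains a jam and has average cost at least $\Gamma$ per driver per day.*
2. *$\mathrm{Prob}(T\ge e^{cn})\ge1-Cn^{-1/2}$ and $\mathbf E[T]\le e^{Cn}$.*

Fading memory and inertia were introduced to avoid inefficient no-regret points. In this game they produce exponentially long behavior that is worse than all of those points by the factor $\Gamma$.

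## 5. CONCLUSIONS

With fixed parameters, the convergence theorem of [8] admits no polynomial rate for its two proposed rules on any parallel network with affine, strictly increasing costs. For no common rule in its class does it admit a subexponential rate valid for all two-road games.

Theorem 3.1 bounds the time for traffic to come to rest. It does not exclude earlier brief visits to an equilibrium, and it does not cover parameters for which $\alpha^4\rho^3n$ stays bounded. We do not know whether some rule attains its bound, or whether regret matching with fixed parameters is exponentially slow on typical affine networks.

## APPENDIX

## A. PRELIMINARIES

Probabilities of choices on day $k$ are conditional on the history $\mathcal F_k$ generated by $y(1),\dots,y(k-1)$.

Call driver $i$ *anchored* on day $k$ if $R_i^{y_i(k)}(k)>0$. Let $U(k)$ be the set of drivers who are not anchored on day $k$. Thus $U(1)$ contains everyone. The first assertion below is Claim A.1 of [8].

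**CLAIM A.1.** *An anchored driver remains anchored. On day $k$, a member of $U(k-1)$ changes roads with probability at least $\alpha/2$, and remains unanchored with probability at least $\beta$.*

*Proof.* The regret for the road just used is multiplied by $\lambda>0$, so it keeps its sign. If it is positive, both staying and revising lead to a road of positive regret. If it is not, a driver who stays remains unanchored. A driver who revises then chooses either a road of positive regret, which must be a different road, or a uniformly random road. □

**CLAIM A.2.** *Let $X$ be a sum of independent Bernoulli variables with mean at least $\mu$ and variance at least $v>0$. Then*

$$\mathrm{Prob}(X<\mu/2)\le e^{-\mu/8},\qquad \max_x\mathrm{Prob}(X=x)\le v^{-1/2}.$$

*Proof.* The first inequality is Chernoff's bound. The second is also standard. Since $|1-p+pe^{is}|^2=1-2p(1-p)(1-\cos s)$, Fourier inversion bounds each point probability by

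$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-v(1-\cos s)}ds\le\frac1{2\pi}\int_{\mathbf R}e^{-2vs^2/\pi^2}ds\le v^{-1/2}.\qquad\square$$

## B. PROOF OF THEOREM 3.1

Constants depend only on the network, $\gamma$, $\bar\alpha$ and $\bar\rho$. We take $Q$ sufficiently large throughout. Since $n\ge Q$, the number of drivers is then large as well.

Let $e_r(k)=a_r(X_r(k)-w_rn)$. Starting from zero on day 1, define

$$V_r(k+1)=\lambda V_r(k)+\rho e_r(k),\qquad W_i(k+1)=\lambda W_i(k)+\rho e_{y_i(k)}(k).$$

These are the discounted excess costs of road $r$ and of driver $i$. Also put

$$d(k)=\max_rV_r(k)-\min_rV_r(k),\qquad \overline W(k)=\frac1n\sum_iW_i(k),\qquad \Delta(k)=\sum_r\Big|\frac{X_r(k)}n-w_r\Big|.$$

Call road $r$ *cheap* on day $k$ if $V_r(k)\le\min_sV_s(k)+2h$.

**CLAIM B.1.** *For all $i$, $r$ and $k$:*

1. *$|R_i^r(k)-W_i(k)+V_r(k)|\le h$. Hence any road that maximizes a driver's regret is cheap.*
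2. *$\sum_sw_sV_s(k)=0$, $\ |V_r(k)|\le d(k)$, and $\rho|e_r(k)|\le d(k)+d(k+1)$.*
3. *$\sum_je_{y_j(k)}(k)\ge0$ and $\overline W(k+1)\ge\rho an\Delta(k)^2$.*
4. *$W_i(k)^2\le hn\overline W(k)$.*

*Proof.* We have $c_r(X_r)=e_r+an+b_r$. The bracket in the regret update therefore differs from $e_{y_i}-e_r$ by $b_{y_i}-b_r-a_rI\{r\ne y_i\}$, which lies in $[-h,h]$. The discount weights sum to at most one, so part 1 follows.

Part 2 follows from $\sum_rw_re_r=a\sum_r(X_r-w_rn)=0$ and the recursion for $V_r$.

The same identity and the Cauchy–Schwarz inequality give

$$\sum_je_{y_j}=\sum_r(X_r-w_rn)e_r=\sum_r\frac{e_r^2}{a_r}\ge an^2\Delta^2.$$

Thus $\overline W\ge0$ always, and part 3 follows.

Finally, $e_{y_i}^2\le h\sum_re_r^2/a_r=h\sum_je_{y_j}$. By Cauchy–Schwarz again,

$$W_i(k)^2\le\sum_{l<k}\rho\lambda^{k-1-l}e_{y_i(l)}(l)^2\le hn\overline W(k).\qquad\square$$

Define

$$\theta=\frac{\alpha\gamma w}{16},\qquad \zeta=\frac{\theta\rho\lambda a}{12h},\qquad \nu=\frac{\beta\zeta n}2,\qquad S=\frac{16hQ^{1/4}}{\theta},\qquad J=\Big\lfloor\frac{\log Q}{8\log(1/\lambda)}\Big\rfloor .$$

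Note that $a\le h$. We use three further terms, each determined by $\mathcal F_k$.

- A driver is *restless* on day $k$ if he changes roads with probability at least $\alpha\gamma$. By Claim A.1, all members of $U(k-1)$ are restless.
- Day $k$ is *noisy* if at least $\nu$ drivers are restless.
- Day $k$ is *calm* if $d(k)\le2h$ and at most $\zeta n$ drivers have $|W_i(k)|>4h$.

**CLAIM B.2.** *If day $k-1$ is balanced and day $k$ is not calm, then day $k$ is noisy.*

*Proof.* Suppose $d(k)>2h$. A road maximizing $V_r(k)$ is not cheap, so it maximizes nobody's regret. It had at least $wn/2\ge\nu$ users on day $k-1$. They are all restless by part 1 of Assumption 3.1.

Otherwise $d(k)\le2h$, and more than $\zeta n\ge\nu$ drivers have $|W_i(k)|>4h$. If $W_i(k)>4h$, Claim B.1 shows that all regrets of driver $i$ exceed $h$ and lie within $4h$ of one another. Part 2 of Assumption 3.1 then applies. If $W_i(k)<-4h$, all his regrets are negative and he revises uniformly. In both cases he is restless. □

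**CLAIM B.3.** *There is $q\le CQ^{-1/4}$ such that $\mathrm{Prob}(d(k+1)\le S\mid\mathcal F_k)\le q$ whenever day $k$ is noisy.*

*Proof.* Some road $r$ was used on day $k-1$ by at least $\nu/m$ restless drivers. Each stays with probability in $[\beta,1-\alpha\gamma]$. So $X_r(k)$ has conditional variance at least $\beta\alpha\gamma\nu/m\ge c\alpha^2\rho n$.

If $d(k+1)\le S$, then $|V_r(k+1)|\le S$. This confines $X_r(k)$ to an interval of length at most $2S/(\rho a)$ that is determined by $\mathcal F_k$. By Claim A.2, the probability is at most

$$\frac{2S/(\rho a)+1}{\sqrt{c\alpha^2\rho n}}\le\frac{CQ^{1/4}}{\sqrt{\alpha^4\rho^3n}}=CQ^{-1/4}.\qquad\square$$

Let $H(k)=\{i:W_i(k)\ge\max_rV_r(k)-h\}$, a set determined by $\mathcal F_k$. Let $\mathcal E$ be the event that the following hold for all $2\le k\le K$:

- **(E1)** If $|U(k-1)|>\zeta n$, then $|U(k)|\ge\nu$.
- **(E2)** If day $k$ is noisy, at least $\alpha\gamma\nu/2$ drivers change roads.
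- **(E3)** If $|H(k)|\ge wn/4$, at least $2\theta n$ members of $H(k)$ use a cheap road on day $k$.

Every driver uses a cheap road with probability at least $\alpha\gamma$. Together with Claim A.1, this shows that each statement asks a sum of conditionally independent indicators to reach half of a lower bound on its mean. Each of these lower bounds is at least $c\alpha^2\rho n\ge cQ/\rho$. Therefore

$$\mathrm{Prob}(\mathcal E^c)\le3Ke^{-cQ/\rho}.\tag{2}$$

Let $\sigma\in[2,\infty]$ be the first day with $|U(\sigma)|\le\zeta n$. The next claim is the main step. It says that a calm day can only be approached slowly.

**CLAIM B.4.** *Suppose that $\mathcal E$ holds and that day $t\le K$ is calm. Let $0\le j\le J$ and $t-j\ge\sigma$. Then $d(t-j)\le S$. If $j\ge1$, day $t-j$ is also balanced.*

*Proof.* The argument is deterministic. Let $G$ consist of the drivers outside $U(\sigma)$ who have $|W_i(t)|\le4h$. At most $2\zeta n$ drivers lie outside $G$. Put

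$$Z(k)=4h+\frac1n\sum_{i\in G}W_i(k),\qquad z_j=8h\lambda^{-2j}.$$

For $j\le J$ we have $z_j\le8hQ^{1/4}$. Hence $2z_j/\theta\le S$. Also $z_j\le\theta^2\rho an/64$ for large $Q$, because $\theta^2\rho n\ge cQ$.

We show by induction on $j$ that

$$Z(t-j)\le z_j,\qquad d(t-j)\le2z_j/\theta.\tag{3}$$

For $j=0$ this follows from calmness. Assume (3) for some $j<J$, and let $k=t-j-1\ge\sigma$.

*Step 1: day $k$ is balanced.* By part 4 of Claim B.1, on day $k+1$ we have

$$\overline W\le Z+2\zeta\sqrt{hn\overline W}\le z_j+\tfrac12\overline W+2\zeta^2hn .$$

So $\overline W(k+1)\le2z_j+4\zeta^2hn$. Part 3 of the same claim gives

$$\Delta(k)^2\le\frac{2z_j}{\rho an}+\frac{4\zeta^2h}{\rho a}\le\frac{\theta^2}{32}+\frac{\theta^2}{36}\le\frac{\theta^2}{16}.$$

Thus $\Delta(k)\le\theta/4\le w/2$, and day $k$ is balanced.

*Step 2: $Z(k)$ controls $d(k)$.* Put $u_i=W_i(k)-V_{y_i(k)}(k)$. Every anchored driver has $u_i\ge-h$, by part 1 of Claim B.1. This includes all of $G$.

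A road maximizing $V_r(k)$ carries at least $wn/2-\zeta n\ge wn/4$ anchored drivers on day $k$, and they all belong to $H(k)$. By (E3), at least $2\theta n-2\zeta n\ge\theta n$ members of $G\cap H(k)$ use a cheap road. Each of them has $u_i\ge d(k)-3h$. Consequently

$$\frac1n\sum_{i\in G}u_i\ge\theta d(k)-4h.$$

On the other hand, part 2 of Claim B.1 gives

$$\Big|\frac1n\sum_{i\in G}V_{y_i(k)}(k)\Big|\le\Big|\sum_r\Big(\frac{X_r(k)}n-w_r\Big)V_r(k)\Big|+2\zeta d(k)\le(\Delta(k)+2\zeta)\,d(k)\le\frac\theta2d(k).$$

Combining the two displays, we obtain

$$0\le d(k)\le2Z(k)/\theta.\tag{4}$$

*Step 3: $Z$ falls slowly.* The sum of $e_{y_i(k)}(k)$ over all drivers is nonnegative, and $G$ omits at most $2\zeta n$ of them. Hence

$$Z(k+1)\ge\lambda Z(k)-2\zeta\rho\max_r|e_r(k)|\ge\lambda Z(k)-2\zeta\big(d(k)+d(k+1)\big).$$

Now use (3), (4) and $4\zeta/\theta\le\rho\lambda/2$. We get $z_j\ge\lambda Z(k)-\frac{\rho\lambda}2(Z(k)+z_j)$, and so

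$$Z(k)\le\frac{1+\rho/2}{\lambda(1-\rho/2)}\,z_j\le\lambda^{-2}z_j=z_{j+1}.$$

Together with (4), this proves (3) for $j+1$. □

**FINAL STEP: Excluding calm days.**

On $\mathcal E$, every day $k$ with $2\le k\le\min(\sigma+1,K)$ is noisy. For $k\le\sigma$ this follows from the definition of $\sigma$, and for $k=\sigma+1$ from (E1).

We exclude two further events.

- **(F1)** $\sigma<\infty$, day $\sigma+1$ is noisy, and $d(\sigma+2)\le S$.
- **(F2)** There are $J-1$ consecutive days $k$ in $[2,K]$, each of which is noisy and has $d(k+1)\le S$.

Since $\{\sigma=k\}\in\mathcal F_{k+1}$, Claim B.3 bounds the probability of (F1) by $q$. Successive conditioning and a union bound show that (F2) has probability at most $Kq^{J-1}$.

Suppose that $\mathcal E$ holds and that neither event occurs. We show that no day in $[\sigma+2,K]$ is calm. Otherwise, let $t$ be the first such day. Since $d(\sigma+2)>S$, Claim B.4 forces $t-J>\sigma+2$. For $k=t-J+1,\dots,t-1$, the same claim shows that day $k-1$ is balanced and that $d(k+1)\le S$. These days $k$ are not calm, so they are noisy by Claim B.2. This is (F2), a contradiction.

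By Claim B.2, every balanced day before $K$ is therefore followed by a noisy day. On that day at least $\alpha\gamma\nu/2\ge c\alpha^2\rho n$ drivers change roads, by (E2).

It remains to add the failure probabilities. Since $\log(1/\lambda)\le\rho/(1-\bar\rho)$, for large $Q$ we have $J-1\ge c\log Q/\rho$ and $q\le Q^{-1/8}$. With (2), the total is at most

$$q+4K\exp\big(-c_1(\log Q)^2/\rho\big)$$

for some constant $c_1>0$ that does not depend on $K$. If the constant in the definition of $K$ is at most $c_1/2$, this is at most $CQ^{-1/4}$.

Finally, every pure equilibrium is balanced when $n$ is large. Indeed, some road $r$ has $X_r\ge w_rn$. Its users do not gain by moving to any road $s$, so $a_sX_s+h\ge an$, that is, $X_s\ge w_sn-h/a_s$. Hence no equilibrium is played on two consecutive days up to day $K$, and $T\ge K$. □

## C. PROOF OF THEOREM 4.1

We choose the constants in the following order. First put

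$$u=\min\Big\{\frac14,\frac{1-\sqrt\lambda}2\Big\},\qquad \kappa=\frac{\alpha f(u,1)}5\le\frac15 .$$

For a positive integer $J$, let $P=\lambda^{-J-1/2}/\rho$. Let $M$ be the least integer with $\lambda^M(1+P)\le\rho/4$, and let $N=3M+J+2$. Then $N=O(J)$, whereas $P$ grows exponentially in $J$. Fix $J$ so large that

$$\rho P\ge2,\qquad \lambda^{J+1}(1+1/\rho)\le\frac{1-\sqrt\lambda}2,\qquad \frac{\kappa P}N\ge\Gamma.\tag{5}$$

Finally put

$$\delta=\lambda^N/2,\qquad p=\min\{\beta,\ \alpha f(\rho\delta,P)\},\qquad \mu=(p/2)^N\kappa/2 .$$

Write $X=X_1$, $A_i=R_i^1$ and $B_i=R_i^2$. Each day both regrets are multiplied by $\lambda$. The regret for the unused road then increases by $\rho$ times the following entry.

| Load | $A_i$, for a driver on road 2 | $B_i$, for a driver on road 1 |
|---|---|---|
| $X\le L-2$ | $1$ | $-1$ |
| $X=L-1$ | $\delta$ | $-1$ |
| $X=L$ | $-P$ | $-\delta$ |
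| $X>L$ | $-P$ | $P$ |

Thus $A_i\in[-P,1]$ and $B_i\in[-1,P]$. Call a day *low* if $X<L$ and *exact* if $X=L$. If none of the $M$ days before day $k$ is a jam, then

$$B_i(k)\le\lambda^MP\le\rho/4\quad\text{for all }i.\tag{6}$$

Consider the following implication for a given day $k$.

- **(R)** If at least $n/2$ drivers have $A_i(k)\ge u$ and $B_i(k)\le1$, then day $k$ is a jam.

Under its hypothesis the expected load is at least $\alpha f(u,1)n/2=5\kappa n/2$. So (R) fails with conditional probability at most $e^{-cn}$.

**CLAIM C.1.** *If $X\le L-2$ on days $k-M,\dots,k-1$ and (R) holds on day $k$, then day $k$ is a jam.*

*Proof.* Let $g_i=\sum_{j=1}^M\rho\lambda^{j-1}I\{y_i(k-j)=1\}$. By the table,

$$A_i(k)\ge1-\lambda^M(1+P)-g_i\ge\tfrac34-g_i.$$

The average of the $g_i$ is at most $\kappa\le1/5$. So at least $3n/5$ drivers have $g_i\le1/2$, and hence $A_i(k)\ge u$. Now apply (6) and (R). □

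**CLAIM C.2.** *Suppose that day $t$ is a jam and $|U(t)|\le\mu n/2$. For large $n$, another jam occurs in $(t,t+N]$ with conditional probability at least $1-e^{-cn}$.*

*Proof.* Let $D$ be the set of anchored drivers on road 1 on day $t$. Then $|D|\ge\kappa n/2$. For a word $\pi\in\{1,2\}^j$, let $D_\pi$ be the set of members of $D$ whose roads on days $t+1,\dots,t+j$ spell $\pi$.

By Claim A.2 and a union bound over a constant number of cases, the following two statements hold with probability at least $1-e^{-cn}$.

- (R) holds on each day of $(t,t+N]$.
- Let $j<N$, $\pi\in\{1,2\}^j$ and $r\in\{1,2\}$. If $|D_\pi|\ge(p/2)^j\kappa n/2$, and every member of $D_\pi$ has probability at least $p$ of using $r$ on day $t+j+1$, then $|D_{\pi r}|\ge(p/2)^{j+1}\kappa n/2$.

Assume these statements, and suppose for a contradiction that $(t,t+N]$ contains no jam.

Fix $k\in(t,t+N]$. Consider a member of $D$ who, on days $t+1,\dots,k-1$, used road 1 on the exact days and road 2 on the low days. He has $A_i(t)>0$, and $A_i$ receives no negative increment. So $A_i(k)\ge\rho\delta$ if day $k-1$ is low. He also has $B_i(t+1)\ge\rho P-\lambda\ge1$, and each later increment of $B_i$ is at least $-\rho\delta$. So $B_i(k)\ge\lambda^N-\delta=\delta$.

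Whichever road he used on day $k-1$, he therefore uses each road on day $k$ with probability at least $p$. Any driver also keeps his road with probability at least $p$. The second statement holds for all words at once, so we may apply it along the word determined by the realized loads. This gives two facts for $t<k<t+N$.

- **(a)** If day $k$ is exact, at least $\mu n$ of that day's users of road 1 are on road 2 throughout $(k,t+N]$.
- **(b)** If day $k$ is low, at least $\mu n$ drivers move from road 2 to road 1 on day $k+1$.

*Step 1: after an exact day, road 1 is underused.* Let day $k$ be exact, with $t<k\le t+N-J-1$. A driver on road 2 that day has $A_i(k+1)\le1-\rho P$. Hence

$$A_i(k+1+j)\le1-\lambda^j\rho P=1-\lambda^{j-J-1/2}<0\qquad(0\le j\le J).$$

If he is anchored, he remains on road 2 through day $k+J+1$. By (a), the load on days $k+1,\dots,k+J+1$ is at most $L-\mu n+|U(t)|\le L-2$.

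*Step 2: late low days have $X\le L-2$.* Let day $k\in(t+M,t+N)$ be low. By (6), its users of road 1 have $B_i(k+1)\le\rho/4-\rho<0$, so the anchored ones stay. By (b),

$$X(k+1)\ge X(k)+\mu n-|U(t)|\ge X(k)+2.$$

Day $k+1$ is not a jam, so $X(k)\le L-2$.

*Step 3: two exact days force a jam.* By Step 2 and Claim C.1, any $M$ consecutive days in $(t+M,t+N)$ include an exact day. Choose an exact day $k_1\in(t+M,t+2M]$, and let $k_2\le t+3M$ be the next exact day.

By Step 1, at least $J+1$ low days lie between them. Hence $A_i(k_2)\ge-\lambda^{J+1}P\ge-1/\rho$ for all $i$.

At least $n-L-\mu n/2\ge n/2$ anchored drivers use road 2 on day $k_2$. By Step 1 they remain there for the next $J+1$ days, all of which have $X\le L-2$. For these drivers, (5) gives

$$A_i(k_2+J+2)=\lambda^{J+1}\big(\lambda A_i(k_2)-\rho P\big)+1-\lambda^{J+1}\ge1-\sqrt\lambda-\lambda^{J+1}(1+1/\rho)\ge u.$$

By (6) and (R), day $k_2+J+2\le t+N$ is a jam. This is the desired contradiction. □

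**CLAIM C.3.** *There is a constant $K_0$ such that, with probability at least $1-Cn^{-1/2}$, any $M+1$ consecutive days in $[2,K_0]$ include a jam, and some jam $t\le K_0$ has $|U(t)|\le\mu n/2$.*

*Proof.* Let $K_0$ be any constant. By Claims A.1 and A.2, $|U(k)|\ge(\beta/2)^kn$ for all $k\le K_0$, except with exponentially small probability. When this bound holds on day $k-1$, the unanchored drivers give $X(k)$ conditional variance at least $cn$.

So with probability at least $1-Cn^{-1/2}$, no day in $[2,K_0]$ has $X\in\{L-1,L\}$, and (R) holds on all these days. Claim C.1 then gives the first assertion.

Put $p_1=\min\{\beta,\alpha/2\}$. Except with exponentially small probability, the following holds for each $k\in[2,K_0]$. At least a fraction $p_1/2$ of $U(k-1)$ uses road 1 on day $k$, and at least a fraction $\alpha/2$ of these drivers revises on day $k+1$.

If day $k$ is a jam, these drivers have $B_i(k+1)\ge1$, so revising anchors them. Thus every jam $k\in[2,K_0]$ satisfies

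$$|U(k+1)|\le(1-\alpha p_1/4)\,|U(k-1)|.$$

Apply this inequality to every second jam. For a sufficiently large constant $K_0$, it gives the second assertion. □

**FINAL STEP: The lower and upper bounds.**

Combine Claim C.3 with Claim C.2, using a union bound over $t\le e^{c'n}$ for a small $c'>0$. Since the sets $U(k)$ decrease, the hypothesis on $U(t)$ persists once it holds. With probability at least $1-Cn^{-1/2}$, every block of $N$ consecutive days in $[2,e^{c'n}]$ therefore contains a jam.

A jam has total cost at least $\kappa nP$. By (5), each block has average cost at least $\Gamma$. A jam is not an equilibrium, so $T\ge e^{c'n}-N$. This proves part 1 and, after reducing the constant, the lower bound in part 2.

For the upper bound we adapt the waiting argument of [8], letting many drivers move at once. Choose $N_0$ with $\lambda^{N_0}(1+P)<\delta/2$. A *hold* is a run of $N_0$ days on which nobody moves. It has probability at least $\beta^{nN_0}$.

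All gains and losses from switching have size at least $\delta$. After a hold, a driver's regret for the other road is therefore above $\delta/2$ if switching is profitable, and negative otherwise. Any prescribed set of drivers with profitable switches then moves, while all others stay, with probability at least $\min\{\beta,\alpha f(\delta/2,P)\}^n$. Those who move become anchored.

From any history, consider the following sequence of events.

1. If $X=L$ and everyone is anchored, one hold makes the profile permanent, since each driver's only positive regret is then for his own road. If $X=L$ and some driver is unanchored, let him switch alone. This has probability at least $\beta^{n-1}\alpha/2$.
2. If now $X<L$, hold and move everyone to road 1.
3. Now $X>L$. Hold and move everyone to road 2. Then hold and move everyone to road 1. All drivers are now anchored.
4. Hold, move exactly $n-L$ drivers to road 2, and hold again. The resulting equilibrium is permanent.

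The sequence takes a bounded number of days and has conditional probability at least $e^{-Cn}$. Repeating the attempt gives $\mathbf E[T]\le e^{Cn}$, after increasing $C$. □
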